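# The Batch Complexity of Linear Bandits Is Almost Linear in the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** For linear bandits, $O(\log\log T)$ batches are known to give the minimax regret of the *hardest* arm set of a given size and dimension. We determine how many batches are needed to attain the minimax regret of the arm set that the learner actually faces. At polynomial horizons the answer is $d^{1\pm o(1)}$, where $d$ is the dimension. For the lower bound, we construct fixed arm sets on which every policy with $d^{1-\alpha}$ batches loses a factor $d^{\alpha/4-o(1)}$ against a sequential policy, for each $\alpha\in(0,2/3]$. For the upper bound, we show that under Gaussian noise *every* sequential policy can be run in $O(\varepsilon^{-1}d\log T)$ batches, with its regret multiplied by at most $1+\varepsilon$ on every instance, up to an additive term independent of $T$. Thus finite-time instance-dependent, asymptotic and minimax guarantees all transfer to the batched setting together. We also show that $O(d\log(d\log T))$ batches attain the minimax regret of every arm set up to a constant, and that $O(\log\log T)$ batches never lose more than a factor $\tilde O(d^{1/4})$.

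## 1 Introduction

In a stochastic linear bandit, a learner repeatedly picks one of $K$ arms in $\mathbb R^d$ and receives a noisy reward whose mean is an unknown linear function of the arm (Lattimore & Szepesvári, 2020). In clinical trials and large online experiments, feedback is slow and changing the policy is costly. The learner then commits to a whole batch of arms before seeing their rewards (Perchet et al., 2016; Gao et al., 2019). The basic question is how many batches it needs to do as well as a sequential learner.

The accepted answer is that very few suffice. The E$^4$ algorithm of Ren, Jin & Xu (2024) has regret $\tilde O(\sqrt{dT\log K})$ with $O(\log\log T)$ batches. It also attains the asymptotically optimal regret $c^*\log T$ with three batches in expectation.

Both benchmarks are coarse. The rate $\sqrt{dT\log K}$ is a worst case over arm sets. For a particular large arm set, the minimax regret can lie anywhere between $\sqrt{dT}$ and $d\sqrt T$. The asymptotic rate says nothing about a given horizon, and Ren et al. ask whether optimal finite-time instance-dependent regret is possible with few batches. We study the two finer benchmarks: the minimax regret of the given arm set, and the regret of an arbitrary sequential policy on each instance. For both, the batch complexity is governed by the dimension.

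**Table 1.** Batch complexity of linear bandits with a fixed arm set. The last row assumes a polynomial horizon.

| Result | Benchmark | Regret ratio | Batches |
|---|---|---|---|
| Ruan et al. (2021); Ren et al. (2024) | worst arm set | $\tilde O(1)$ | $O(\log\log T)$ |
| Lower bound (Gao et al., 2019) | worst arm set | $\tilde O(1)$ | $\Omega(\log\log T)$ |
| Theorem 5.3 | any policy, every instance | $2$ (plus $2d$ regret) | $O(d\log T)$ |
| Theorem 5.5(a) | given arm set | $O(1)$ | $O(d\log(d\log T))$ |
| Theorem 5.5(b) | given arm set | $\tilde O(d^{1/4})$ | $O(\log\log T)$ |
| Lower bound (Theorem 5.1) | given arm set | $\ge d^{-o(1)}\min\{d^{1/6},(d/M)^{1/4}\}$ | $M$ |

**Our contributions** are the following.

- We prove that $d^{1-o(1)}$ batches can be necessary to attain the minimax regret of a fixed, known arm set, even up to a factor $d^{o(1)}$. The only restriction on the parameter is that mean rewards are bounded. The policy may choose its batch sizes adaptively and has unlimited memory and computation.
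- We give a black-box algorithm that batches any sequential policy and preserves its regret on every instance. It yields a matching $d^{1+o(1)}$ upper bound. In fixed dimension, it answers the question of Ren et al. up to $\log\log T$ factors in the number of batches.
- We show that the worst-case price of using only $O(\log\log T)$ batches lies between $d^{1/6-o(1)}$ and $\tilde O(d^{1/4})$.

**Notation.** We write $\|x\|$ for the Euclidean norm and $\|x\|_V^2=x^\top Vx$. The letters $C,d_0$ denote sufficiently large absolute constants, and $C$ may change from line to line. The notation $\tilde O$ hides powers of $\log(dT)$, but not of $\log K$. Total variation distance is denoted by $\mathrm{TV}$.

## 2 Related Work

For a fixed arm set, Esfandiari et al. (2021) obtain worst-case optimal regret, up to logarithms, with $O(\log T)$ batches. Ruan et al. (2021), Ren et al. (2024) and Yu & Oh (2025) reduce this to $O(\log\log T)$. Ma, Chen & Scarlett (2026) give sharp results of the same kind for kernels. Gao et al. (2019) show that $\Omega(\log\log T)$ batches are needed for minimax regret, and $\Omega(\log T/\log\log T)$ for gap-dependent regret. The polynomial batch lower bounds we know of for these models need changing arm sets (Han et al., 2020; Ruan et al., 2021) or limited memory (Huang et al., 2026).

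Finite-time instance-optimal algorithms are given by Tirinzoni et al. (2020), Kirschner et al. (2021) and Wagenmaker & Foster (2023). Wagenmaker, Katz-Samuels & Jamieson (2021) bound the regret of a given arm set by a Gaussian width. Closest to our lower bound, Maiti, Xu & Jamieson (2026) show that adaptive sampling can beat a *single* non-adaptive batch by a polynomial factor in best-arm identification. We borrow their idea of comparing orthogonal balls by norm estimation. Our separation concerns cumulative regret and survives $d^{1-o(1)}$ batches.

Several tools come from other areas. Canonne & Gur (2018) use locally testable and decodable codes to separate rounds of adaptivity in property testing. Our code analysis is that of Rubinfeld & Sudan (1996), and our hard function is a form of alternating extraction (Dziembowski & Pietrzak, 2007). The batching algorithm combines Gaussian data splitting (Rasines & Young, 2023) with determinant doubling (Abbasi-Yadkori et al., 2011). Feeding stored rewards to a base policy, arm by arm, appears in Joulani et al. (2013). The gap-weighted design in Appendix B follows Foster et al. (2021).

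## 3 Preliminary

The arm set $\mathcal X$ has $K<\infty$ elements and spans $\mathbb R^d$. Pulling $x$ returns $\langle x,\theta\rangle$ plus independent $\mathcal N(0,1)$ noise. The parameter lies in
$$\Theta=\{\theta:|\langle x,\theta\rangle|\le1\text{ for all }x\in\mathcal X\}.$$
The gap of $x$ is $\Delta_x(\theta)=\max_{x'\in\mathcal X}\langle x'-x,\theta\rangle$. The regret of a policy $\pi$ is $R_T(\pi,\theta)=\mathbb E\sum_{t\le T}\Delta_{x_t}(\theta)$.

**Batched policies.** A batched policy chooses the size and the arms of each batch using the earlier batches and its own randomness. We define
$$R_T^M(\mathcal X)=\inf_{\pi\text{ with at most }M\text{ batches}}\ \sup_{\theta\in\Theta}R_T(\pi,\theta),\qquad R_T^*(\mathcal X)=R_T^T(\mathcal X).$$
Thus $R_T^*(\mathcal X)$ is the sequential minimax regret of $\mathcal X$. Some of our procedures may request more than $T$ pulls. They are cut off at time $T$, which can only lower their regret.

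## 4 A Universal Batching Algorithm

Algorithm 1 runs a sequential policy $\pi$ on simulated rewards. It keeps a *reserve* $(B,z)$ of unused information, where $z\sim\mathcal N(B\theta,B)$. *Depositing* a real pull of $x$ with reward $y$ means adding $xx^\top$ to $B$ and $yx$ to $z$.

> **Algorithm 1: Deposit and Withdraw**
>
> **Input:** a policy $\pi$, a slack $\varepsilon\in(0,1]$, and an initial list of arms spanning $\mathbb R^d$.
>
> 1. *First batch.* Pull the initial list and deposit the results into $(B,z)=(0,0)$.
> 2. For $t=1,\dots,T$:
>    - Ask $\pi$ for its next arm $x_t$. Let $N_x(t)$ count the occurrences of $x$ in $x_1,\dots,x_t$.
>    - *Refill.* If $\|x_t\|_{B^{-1}}\ge1$, run and deposit one batch that brings the real number of pulls of each arm $x$, excluding the first batch, up to $\lceil(1+\varepsilon)N_x(t)\rceil$.
>    - *Withdraw.* Draw $\xi\sim\mathcal N(0,1)$ and give $\pi$ the reward
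>      $$y_t=x_t^\top B^{-1}z+\big(1-\|x_t\|_{B^{-1}}^2\big)^{1/2}\xi .$$
>      Replace $(B,z)$ by $(B-x_tx_t^\top,\ z-y_tx_t)$.
> 3. *Final batch.* Bring the real counts up to $\lceil(1+\varepsilon)N_x(T)\rceil$.

**First batch.** By default, the initial list consists of $d$ arms whose determinant has the largest absolute value. Let $B_0$ be the resulting matrix. By Cramer's rule, every arm has coefficients in $[-1,1]$ in this basis, so $\|x\|_{B_0^{-1}}^2\le d$.

**Later batches.** A withdrawal produces a reward with exactly the right law, even for an arm that has never been pulled. A new batch is needed only when the reserve runs out in some direction.

## 5 Theoretical Analysis

We begin with the lower bound. Let $\Lambda=\exp(\sqrt{\log d}\,\log\log d)=d^{o(1)}$.

**Theorem 5.1.** *For all $d\ge d_0$, $M\ge1$ and $T\ge d^4$, there is a finite arm set $\mathcal X$ of dimension between $d/2$ and $d$ such that*
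$$R_T^M(\mathcal X)\ \ge\ \frac{\min\{d^{1/6},\,(d/M)^{1/4}\}}{(\Lambda\log T)^{C}}\;R_T^*(\mathcal X).$$

**Remark 5.2.** A long chain of dependent queries is easy to hide in a specially chosen parameter set. Here the sequential policy must succeed on *all* of $\Theta$, so the chain has to be built into the arms. We use a union of blocks, each containing a ball and some slightly longer codewords. A codeword beats the ball only when the parameter points almost exactly at it, and then it can be decoded locally. Whether a codeword is an arm depends on a long sequential computation. Exponentially many arms are unavoidable, since E$^4$ and Lemma B.1 bound the ratio by $\tilde O(\sqrt{\log K})$.

The next theorem shows that about $d$ batches suffice to imitate any policy.

**Theorem 5.3.** *For every policy $\pi$ and every $\varepsilon\in(0,1]$, Algorithm 1 defines a policy $\pi'$ with at most*
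$$2+\frac{d\log(1+\varepsilon T)}{\log(1+\varepsilon)}$$
*batches such that, for every $\theta\in\Theta$,*
$$R_T(\pi',\theta)\le\min\big\{2R_T(\pi,\theta),\ (1+\varepsilon)R_T(\pi,\theta)+2K\big\}+2d .$$

**Remark 5.4.** With $\varepsilon=1$, the finite-time instance-dependent bounds of Wagenmaker & Foster (2023), or of any other algorithm, hold up to a factor of two and an additive $2d$ with $O(d\log T)$ batches. With $\varepsilon=1/\log\log T$, the leading term $c^*\log T$ is preserved exactly. For example, the policy of Kirschner et al. (2021) keeps its worst-case, gap-dependent and asymptotic guarantees with $O(d\log T\log\log T)$ batches. For fixed $d$, these counts are within $\log\log T$ factors of the lower bound of Gao et al. (2019).

For minimax regret, the dependence on $T$ is doubly logarithmic.

**Theorem 5.5.** *Let $d\ge d_0$ and $T\ge d^4$. For every arm set $\mathcal X$:*

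*(a) if $M\ge Cd\log(d\log T)$, then $R_T^M(\mathcal X)\le C\,R_T^*(\mathcal X)$;*

*(b) if $M\ge C\log\log T$, then $R_T^M(\mathcal X)\le C\,(d^{1/4}+\sqrt{\log T})(\log\log T)\,R_T^*(\mathcal X)$.*

Theorems 5.1 and 5.5(a) together determine the batch complexity.

**Corollary 5.6.** *Let $d^4\le T\le\exp(d^{o(1)})$. Then $d^{1+o(1)}$ batches attain the minimax regret of every arm set up to a constant. For each fixed $\alpha\in(0,2/3]$, policies with $d^{1-\alpha}$ batches lose a factor $d^{\alpha/4-o(1)}$ on some arm set.*

## 6 Conclusion and Future Work

Matching a sequential learner on a given arm set takes $d^{1\pm o(1)}$ batches in the worst case, and that many batches match any sequential policy on all instances at once. Three questions remain open. We have not determined the exact price of few batches, whose exponent lies in $[1/6,1/4]$. Our upper bounds assume Gaussian noise, and the exact simulation in Theorem 5.3 depends on it. Finally, our hard arm sets are built from codes, and we do not know whether familiar combinatorial arm sets show a similar gap.

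## A Lower Bound on the Batch Complexity

We may assume $M\le d/\Lambda^{C_1}$ for a large absolute constant $C_1$. Otherwise the factor in Theorem 5.1 is at most one. Lemmas A.1–A.3 are proved in Appendix C.

### A.1 The Arm Set

**The code.** Choose a prime $p\in[e^{\sqrt{\log d}},2e^{\sqrt{\log d}}]$, and put $m_0=\max\{d^{2/3},\sqrt{dM}\}$. Let $\nu$ be the largest integer with $2p^{\nu+1}\le m_0$, so that $2\le\nu\le\sqrt{\log d}$. Set
$$N=p^\nu,\qquad m=2pN,\qquad k=\lfloor d/m\rfloor,\qquad\delta=2^{-10}p^{-3}.$$
Let $\mathcal C$ be the linear space of functions $f:\mathbb F_p^\nu\to\mathbb F_p$ such that
$$\sum_{\lambda\in\mathbb F_p}f(z+\lambda h)=0\quad\text{for all }z,h.\tag{1}$$
It contains all polynomials of total degree at most $p-2$. Hence $n:=\dim\mathcal C\ge\binom{p-2+\nu}{\nu}\ge N/\nu^\nu$. Fix an *information set* $I$, that is, a set of $n$ positions at which a uniform codeword has independent uniform values.

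For an arbitrary function $f$, let $\operatorname{rej}(f)$ be the fraction of pairs $(z,h)$ that violate (1). The *vote* of $h$ at $z$ is $-\sum_{\lambda\ne0}f(z+\lambda h)$. Define $\Phi(f)\in\mathbb R^{Np}$ by $\Phi(f)_{z,a}=\mathbf 1\{f(z)=a\}/\sqrt{2N}$.

**Lemma A.1.**

*(i) If $\operatorname{rej}(f)\le1/(4p^2)$, there is $g\in\mathcal C$ such that, at every $z$, a random vote equals $g(z)$ with probability at least $3/4$.*

*(ii) If $f$ differs from $g\in\mathcal C$ on a fraction $\xi$ of the positions, then $\operatorname{rej}(f)\le p\xi$, and at every $z$ a random vote equals $g(z)$ with probability at least $1-p\xi$. Distinct codewords differ on a fraction at least $1/p$.*

*(iii) For uniform $f\in\mathcal C$ and all $x$, we have $\mathbb E\exp\langle x,\Phi(f)-\mathbb E\Phi(f)\rangle\le\exp(\|x\|^2/4n)$.*

**The chain.** Let $\ell=\lceil2\log_2d\rceil$, and let $W=p^\omega$ be the largest power of $p$ with $\ell^2\nu W\le n$. Put
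$$G=(\mathbb F_p^\omega)^\ell,\qquad J=\lfloor W/32\rfloor,\qquad q=16M+1 .$$
Each of $m,N,n,W,J$ lies between $m_0\Lambda^{-O(1)}$ and $m_0$. Since $m_0/M\ge\sqrt{d/M}$, a large enough $C_1$ gives
$$q\log|G|\le J,\qquad k\ge16.\tag{2}$$

Use $\ell^2\omega W\le n$ positions of $I$ to read each codeword $f$ as a table $a_f:\{1,\dots,\ell\}\times\mathbb F_p^\omega\to G$. For uniform $f$, its entries are independent and uniform. For $s=(s[1],\dots,s[\ell])\in G$, define
$$F(f,s)=\sum_{i=1}^\ell a_f(i,s[i])\in G.$$
Given two codewords $(f,f')$, set $s_0=0$. Let $s_i=F(f,s_{i-1})$ for odd $i$, and $s_i=F(f',s_{i-1})$ for even $i$. Fix a subset $G_+\subset G$ of density between $1/3$ and $2/3$. The unit vector
$$c(f,f')=(\Phi(f),\Phi(f'))\in\mathbb R^m$$
is *accepted* if $s_q\in G_+$, and *rejected* otherwise.

**The arms.** Let $P\subset\mathbb R^m$ be a polytope that contains the unit ball and lies in the ball of radius $1+1/T$. Split $\mathbb R^{km}$ into $k$ orthogonal blocks of dimension $m$. In each block, $\mathcal X$ contains the vertices of $P$ and the vectors $(1+\delta)c$ for all accepted $c$. We write $\theta_j$ for the part of $\theta$ in block $j$.

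### A.2 Policies with Few Batches

The first lemma says that $F(f,s)$ is nearly uniform unless a great deal is known about $f$. The second limits what linear measurements can reveal. Norms of functions on $\mathcal C$ refer to the uniform probability measure.

**Lemma A.2.** *Let $f$ have density $\rho$ on $\mathcal C$, and let $\psi_\rho(s)$ be the total variation distance of $F(f,s)$ from uniform. Then the average of $\psi_\rho(s)$ over $s\in G$ is at most $2^{-\ell}\|\rho\|_2^{1/J}$.*

**Lemma A.3.** *Let $u$ be a random vector with $\mathbb Ee^{\langle x,u\rangle}\le e^{\sigma^2\|x\|^2/4}$ for all $x$. Fix vectors $x_i$ and numbers $y_i$, and let $L(v)=\prod_i\varphi(y_i-\langle x_i,v\rangle)$, where $\varphi$ is the standard normal density. Let $Q$ be the mean of $L(v)$ for $v\sim\mathcal N(0,\sigma^2I)$. Then*
$$\mathbb EL(u)^2\le Q^2\exp\Big(\sigma^2\sum_i\|x_i\|^2\Big).$$

Set $T_0=8T/k$ and $r^2=nJ/(4T_0)$. Since $nJk\le d^2$, we have $r\le1/2$.

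**Lemma A.4.** *Let $f,f'$ be independent uniform codewords. A learner measures $r\,c(f,f')$ with $\mathcal N(0,1)$ noise, using at most $T_0$ vectors of norm at most $2$, in at most $8M$ batches. Then every event $E$ determined by its observations and randomness satisfies*
$$|\mathbb P(E\mid\text{accepted})-\mathbb P(E\mid\text{rejected})|=O(1/d).$$

*Proof.* Fix the learner's randomness. Give $f$ to Alice and $f'$ to Bob. Each measurement is the sum of a measurement of $r\Phi(f)$ and a measurement of $r\Phi(f')$, with independent noises of variance $1/2$. We reveal both summands.

For batch $b$, Alice sends her summands in message $2b-1$, and Bob sends his in message $2b$. We also append $s_i$ to message $i$, which its sender can compute from $s_{i-1}$. After padding with empty batches, there are $q-1$ messages. Let $\tau_i$ consist of the first $i$ of them.

*The posteriors stay spread out.* Given the inputs, the density of $\tau=\tau_i$ factors as $\mathsf a(\tau\mid f)\,\mathsf b(\tau\mid f')$. So $f$ and $f'$ are independent given $\tau$. Alice's posterior density is $\rho=\mathsf a(\tau\mid\cdot)/\bar{\mathsf a}(\tau)$, where a bar denotes the average over the input.

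After centering and rescaling, her answers are unit-noise measurements of $u=\sqrt2\,r(\Phi(f)-\mathbb E\Phi(f))$. By Lemma A.1(iii), Lemma A.3 applies with $\sigma^2=2r^2/n$, and $4\sigma^2T_0=2J$. The factor $\mathsf a(\tau\mid f)$ is the likelihood $L(u)$ times the indicator that her appended states are correct. Therefore $\|\mathsf a(\tau\mid\cdot)\|_2\le e^JQ(\tau)$, and
$$\mathbb E\|\rho\|_2=\int\|\mathsf a(\tau\mid\cdot)\|_2\,\bar{\mathsf b}(\tau)\,d\tau\le e^J\int Q\,\bar{\mathsf b}\,d\tau\le e^J|G|^q\le e^{2J}.\tag{3}$$
To see the middle bound, suppose that Alice has sent $j\le q$ states. Then $|G|^{-j}Q\bar{\mathsf b}$ is a probability density. It describes the transcript when she is replaced by a player who has a Gaussian parameter and sends uniform states. The last bound is (2). The same estimate holds for Bob.

*The next state stays uniform.* Let $e_i$ be the expected total variation distance from uniform of $s_i$ given $\tau_{i-1}$. Then $e_1=0$. Let $\rho$ be the posterior, given $\tau_{i-1}$, of the input of the player who does *not* send message $i$. That message leaves $\rho$ unchanged, so $e_{i+1}=\mathbb E\psi_\rho(s_i)$.

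Since $\psi_\rho\in[0,1]$, replacing $s_i$ by a uniform element changes this expectation by at most $e_i$. Lemma A.2, Jensen's inequality and (3) now give
$$e_{i+1}\le e_i+2^{-\ell}(\mathbb E\|\rho\|_2)^{1/J}\le e_i+8/d^2 .$$
Hence $e_q\le8q/d^2\le8/d$. The pair $(\tau_{q-1},s_q)$ is thus within $8/d$ of a pair in which $s_q$ is uniform and independent of the transcript. The claim follows because $G_+$ has density between $1/3$ and $2/3$. ∎

**Proposition A.5.** *Every policy that uses at most $M$ batches in expectation on every instance has worst-case regret at least $\Lambda^{-O(1)}m\sqrt{kT}$ on $\mathcal X$.*

*Proof.* Under $\mathbb P_0$, let $\theta_j=rc_j$, where the $c_j$ are independent uniform rejected vectors. Under $\mathbb P_j$, replace $c_j$ by a uniform accepted vector. All these parameters lie in $\Theta$.

Choose a block $j$ that is pulled at most $T/k$ times in expectation under $\mathbb P_0$. Let $E$ be the event that the policy uses at most $8M$ batches and pulls block $j$ at most $T_0$ times. Markov's inequality gives $\mathbb P_0(E)\ge3/4$.

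A learner as in Lemma A.4 can decide $E$. It simulates the other blocks itself, and stops before any batch that would exceed either limit. Hence $\mathbb P_j(E)\ge1/2$.

Distinct vectors $c,c'$ satisfy $\langle c,c'\rangle\le1-1/(2p)$ by Lemma A.1(ii). So under $\mathbb P_j$, every arm outside block $j$ has mean at most $(1+1/T)r$, while the best arm has mean $(1+\delta)r$. On $E$, at least $T/2$ pulls lie outside block $j$. The expected regret is therefore at least
$$\frac{\delta rT}{8}=\frac\delta8\sqrt{\frac{nJkT}{32}}\ge\Lambda^{-O(1)}m\sqrt{kT}.\qquad∎$$

### A.3 A Sequential Policy

In this subsection, $\lesssim$ hides a factor $(\Lambda\log T)^{O(1)}$.

**Proposition A.6.** *With $D=kMm+km^{3/2}+m^2$, we have $R_T^*(\mathcal X)\lesssim\sqrt{DT}$.*

*Proof.* Put $\gamma=\sqrt{D/T}\in[1/T,1]$. We find an action with gap $O(\gamma)$ while incurring regret $\lesssim D/\gamma$, and then commit to it. The procedure makes polynomially many estimates. Logarithmic repetition makes all of them accurate with probability at least $1-1/T$, and we work on that event.

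Any unit vector in a block can be played by drawing a vertex of $P$ with that mean. The resulting noise is centered and $O(1)$-subgaussian. If $\max_j\|\theta_j\|\le\bar r$, each pull costs at most $4\bar r$. The best mean reward is within $1/T$ of $\max_jv_j$, where
$$v_j=\max\Big\{\|\theta_j\|,\ (1+\delta)\max_{c\text{ accepted}}\langle c,\theta_j\rangle\Big\}.$$

*Norm estimation.* Suppose that $\|\theta_j\|\le\bar r\le1$ and $\eta\le\bar r$. Draw $u$ uniformly from $\{\pm m^{-1/2}\}^m$. Form two independent averages of $\lceil m/\bar r^2\rceil$ pulls of $u$, and multiply their product by $m$. The result has mean $\|\theta_j\|^2$ and second moment $O(\bar r^4)$. A median of means therefore estimates $\|\theta_j\|^2$ within $\bar r\eta$ using $\lesssim m/\eta^2$ pulls.

**Step 1: find the scale.** Start with $\bar r=1$, and maintain $\max_j\|\theta_j\|\le\bar r$. If $\bar r\le\gamma$, commit to any arm. Otherwise estimate every $\|\theta_j\|^2$ within $\bar r^2/100$. If all estimates are at most $\bar r^2/5$, halve $\bar r$ and repeat.

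If some estimate is larger, keep the blocks with estimate at least $\bar r^2/10$. They include the block with the largest $v_j$, and each has $\|\theta_j\|\ge0.3\bar r$. This step costs $\lesssim km/\gamma$. From now on $\bar r>\gamma$, and $j$ ranges over the kept blocks.

**Step 2: decode locally.** Imagine a table, drawn in advance, that estimates every coordinate of $\theta_j$ within $\bar r/(40\sqrt{2N})$. The policy measures an entry only when it first reads it, at a cost $\lesssim m/\bar r$. Taking the largest of the $p$ entries at each of the $2N$ positions defines two words $\tilde f,\tilde f'$.

Check (1) on $O(p^2\log T)$ random pairs for each word. This test passes if $\operatorname{rej}\le1/(16p^2)$ and fails if $\operatorname{rej}>1/(4p^2)$. If both words pass, Lemma A.1(i) defines codewords $g,g'$. By majority vote, each of their symbols can be computed from $\lesssim1$ table entries.

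Follow the chain, which reads $\lesssim M$ symbols. If $c_j=c(g,g')$ is accepted, call $(1+\delta)c_j$ a *code candidate*, with value $(1+\delta)\langle c_j,\theta_j\rangle$. Every kept block also has a *ball candidate*, with value $\|\theta_j\|$. This step costs $\lesssim kMm/\gamma$.

We claim that the best candidate in block $j$ has value $v_j$. Suppose that an accepted $c$ satisfies $(1+\delta)\langle c,\theta_j\rangle>\|\theta_j\|$. Then
$$\big\|\theta_j/\|\theta_j\|-c\big\|^2\le2\delta.$$
So at most $64\delta N$ positions contain a coordinate where these two vectors differ by more than $1/(4\sqrt{2N})$. At every other position, the largest table entry gives the symbol of $c$. Since $64\delta=1/(16p^3)$, Lemma A.1(ii) shows that both tests pass and that $c_j=c$.

**Step 3: select a candidate within $O(\gamma)$ of the best value.** There are two cases.

*Case $\bar r\le\sqrt m\,\gamma$.* Estimate the ball values by norm estimation with $\eta=\gamma$. For a code candidate, draw one of the $2N$ positions uniformly and decode its symbol. Measure the corresponding coordinate of $\theta_j$ with $\lceil m/\bar r^2\rceil$ fresh pulls, and multiply the average by $\sqrt{2N}$.

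This has mean $\langle c_j,\theta_j\rangle$ and second moment $O(\bar r^2)$, and it costs $\lesssim m/\bar r$. A median of means over $\lesssim\bar r^2/\gamma^2$ repetitions has error at most $\gamma$. The total cost is $\lesssim km\bar r/\gamma^2\le km^{3/2}/\gamma$.

*Case $\bar r>\sqrt m\,\gamma$.* Decode every code candidate completely, at a cost $\lesssim km^2/\bar r\le km^{3/2}/\gamma$. Next put
$$\zeta^2=\frac{\bar r\gamma}{10^4\sqrt m},\qquad\text{so that}\qquad\zeta\sqrt m\le\frac{\bar r}{100}.$$
In each block, measure all coordinates to form three independent estimates $\theta^{(i)}=\theta_j+e^{(i)}$. With $\lesssim m/\zeta^2$ pulls, we can ensure that $|\langle v,e^{(i)}\rangle|\le\zeta\|v\|$ for the coordinate vectors and for each vector $v$ used below, all of which are independent of $e^{(i)}$. This again costs $\lesssim km^{3/2}/\gamma$.

Let $u_j=\theta^{(1)}/\|\theta^{(1)}\|$, and let $\Pi$ be the projection onto $u_j^\perp$. Put
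$$a=\langle u_j,\theta_j\rangle\ge\bar r/4,\qquad b=\|\Pi\theta_j\|^2=\|\Pi e^{(1)}\|^2\le\zeta^2m.$$
The estimates $\hat a=\langle u_j,\theta^{(2)}\rangle$ and $\hat b=\max\{0,\langle\Pi\theta^{(2)},\Pi\theta^{(3)}\rangle\}$ satisfy $|\hat a-a|\le\zeta$ and $|\hat b-b|\le3\zeta^2\sqrt m$.

The shortfall of $u_j$ is $\|\theta_j\|-a=\beta(a,b)$, where $\beta(a,b)=\sqrt{a^2+b}-a$. In the relevant range, $|\partial_b\beta|=O(1/\bar r)$ and $|\partial_a\beta|=O(\zeta^2m/\bar r^2)$. Hence
$$|\beta(\hat a,\hat b)-\beta(a,b)|=O(\zeta^2\sqrt m/\bar r)=O(\gamma),\qquad0\le\beta(\hat a,\hat b)=O(\sqrt m\,\gamma).$$

Now run successive elimination on the at most $2k$ actions consisting of the code candidates and the vectors $u_j$. Add the known bonus $\beta(\hat a,\hat b)$ to each reward of $u_j$. The adjusted means are within $O(\gamma)$ of the candidate values.

For $\eta=1,1/2,\dots$ down to $\gamma$, estimate each survivor's adjusted mean within $\eta$, and drop those more than $2\eta$ below the best estimate. At level $\eta$, each survivor is pulled $\lesssim\eta^{-2}$ times and has true gap $O(\eta+\sqrt m\gamma)$. This costs $\lesssim k\sqrt m/\gamma$. Every final survivor has value within $O(\gamma)$ of the best.

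**Step 4: commit.** If a code candidate was selected, decode it completely, at a cost $\lesssim m^2/\gamma$. If the ball candidate of block $j$ was selected, estimate $\theta_j$ with Euclidean error at most $\sqrt{\bar r\gamma}$, also at a cost $\lesssim m^2/\gamma$. The normalized estimate has mean reward at least
$$\|\theta_j\|-2\bar r\gamma/\|\theta_j\|=\|\theta_j\|-O(\gamma).$$
Play the resulting action until the end. The total regret is $\lesssim D/\gamma+T\gamma$. ∎

### A.4 Proof of Theorem 5.1

By Propositions A.5 and A.6,
$$\Big(\frac{R_T^M(\mathcal X)}{R_T^*(\mathcal X)}\Big)^2\ge(\Lambda\log T)^{-O(1)}\min\Big\{\frac mM,\ \sqrt m,\ k\Big\}.$$
We have $m_0/\Lambda\le m\le m_0$. Moreover,
$$\frac{m_0}{M}\ge\sqrt{d/M},\qquad\sqrt{m_0}\ge d^{1/3},\qquad\frac d{m_0}=\min\{d^{1/3},\sqrt{d/M}\}.$$
The dimension $km$ lies between $d/2$ and $d$. This proves the theorem. ∎

## B Proofs of the Upper Bounds

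### B.1 Proof of Theorem 5.3

**The simulation is exact.** Let $V_t=\sum_{s\le t}x_sx_s^\top$ and $U_t=B_0+\varepsilon V_t$. Just after a refill at time $t$,
$$B\succeq B_0+(1+\varepsilon)V_t-V_{t-1}=U_t+x_tx_t^\top.\tag{4}$$
So $\|x_t\|_{B^{-1}}<1$ at every withdrawal, and $B$ remains positive definite.

The matrix $B$ and the refills are determined by the simulated history, in which we include the randomness of $\pi$. We claim that $z\sim\mathcal N(B\theta,B)$ given this history. Deposits preserve the claim.

At a withdrawal, $(y_t,z)$ is conditionally jointly Gaussian, with
$$\mathbb Ey_t=\langle x_t,\theta\rangle,\qquad\operatorname{Var}(y_t)=1,\qquad\operatorname{Cov}(z,y_t)=x_t .$$
Thus $z-y_tx_t$ is independent of $y_t$. Its mean is $(B-x_tx_t^\top)\theta$ and its covariance is $B-x_tx_t^\top$. This proves the claim. It also shows that the simulated history has the law of a real run of $\pi$.

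**Regret.** The first batch costs at most $2d$. After it, arm $x$ is pulled at most
$$\lceil(1+\varepsilon)N_x(T)\rceil\le\min\{2N_x(T),\ (1+\varepsilon)N_x(T)+1\}$$
times. The algorithm requests at least $T$ pulls, so it fills the horizon. Multiply by $\Delta_x(\theta)\le2$, sum over $x$, and take expectations.

**Batch complexity.** Let $s<t$ be consecutive refill times, counting the first batch as time $0$. By (4), just before the refill at time $t$,
$$B-x_tx_t^\top\succeq U_s-(V_t-V_s).$$
The left side is not positive definite, so some $v\ne0$ has $\|v\|^2_{V_t-V_s}\ge\|v\|^2_{U_s}$. Therefore $\|v\|_{U_t}^2\ge(1+\varepsilon)\|v\|_{U_s}^2$. As $U_t\succeq U_s$, this gives $\det U_t\ge(1+\varepsilon)\det U_s$.

By the AM–GM inequality, the number of refills up to time $t$ is at most
$$\frac{d\log\big(1+\varepsilon\operatorname{tr}(B_0^{-1}V_t)/d\big)}{\log(1+\varepsilon)}.\tag{5}$$
For the default initial list, $\operatorname{tr}(B_0^{-1}V_T)\le dT$. Adding the first and final batches completes the proof. ∎

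### B.2 Proof of Theorem 5.5

Write $R^*=R_T^*(\mathcal X)$. For an estimate $\vartheta\in\Theta$ and an accuracy $\eta>0$, set $\kappa_x=1+\Delta_x(\vartheta)/\eta$.

The Kiefer–Wolfowitz theorem (Lattimore & Szepesvári, 2020, Theorem 21.1) states that a finite set spanning $\mathbb R^d$ carries a distribution, supported on at most $d^2$ points, whose second moment matrix $V$ satisfies $\|v\|^2_{V^{-1}}\le d$ on the whole set. Apply it to the vectors $x/\sqrt{\kappa_x}$. This gives weights $\lambda_x\ge0$ on at most $d^2$ arms such that
$$\sum_x\lambda_x\kappa_x=1,\qquad H:=d\sum_x\lambda_xxx^\top,\qquad\|x\|_{H^{-1}}^2\le\kappa_x .$$
For $g\sim\mathcal N(0,I)$, define
$$w(\vartheta,\eta)=\mathbb E\max_x\frac{|\langle x,H^{-1/2}g\rangle|}{\kappa_x}\le\sqrt d .$$
The next lemma, proved in Appendix C, shows that a large width is also hard for sequential policies.

**Lemma B.1.** *Let $d\ge d_0$ and $T\ge d^4$. Then $R^*\ge\sqrt{dT}/12$. Moreover, $w(\vartheta,\eta)^2\le128R^*/\sqrt T$ whenever $\vartheta\in\Theta$ and $\eta\ge5R^*/T$.*

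**One refinement batch.** Call $(\vartheta,\eta)$ *valid* if $|\Delta_x(\vartheta)-\Delta_x(\theta)|\le\eta\kappa_x/2$ for all $x$. The pair $(0,4)$ is valid. Validity implies
$$\Delta_x(\theta)\le\tfrac32\eta\kappa_x,\qquad\kappa_x\le2+2\Delta_x(\theta)/\eta.\tag{6}$$
It also implies that the best arm for $\vartheta$ has true gap at most $\eta/2$.

Given a valid pair and $\eta'\le\eta$, pull each arm $\lceil n\lambda_x\rceil$ times, where
$$n=Cd\,\big(w(\vartheta,\eta)^2+\log T\big)/\eta'^2 .$$
By (6), this costs at most $\frac32n\eta+2d^2$. The least squares error is Gaussian with covariance at most $(d/n)H^{-1}$. By Gaussian concentration, its norm $\max_x|\langle x,\cdot\rangle|/\kappa_x$ is at most $\eta'/80$ with probability at least $1-T^{-2}$.

Let $\vartheta'$ be the projection of the estimate onto $\Theta$ in this norm. Then (6) gives
$$|\langle x,\vartheta'-\theta\rangle|\le\eta'\kappa_x/40\le(\eta'+\Delta_x(\theta))/20 .$$
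The optimal values under $\vartheta'$ and $\theta$ therefore differ by at most $\eta'/20$. Hence $|\Delta_x(\vartheta')-\Delta_x(\theta)|\le(2\eta'+\Delta_x(\theta))/20$, which implies that $(\vartheta',\eta')$ is valid.

**Iterating.** Fix a target $\bar\eta\in[1/T,4)$ and take $\eta'=\sqrt{\eta\bar\eta}$ at each step. After $O(\log\log T)$ batches, we have a valid pair with $\bar\eta\le\eta\le2\bar\eta$. If $w^2\le\bar w^2$ throughout, the cost is at most
$$C\Big(\frac{d(\bar w^2+\log T)}{\bar\eta}+d^2\Big)\log\log T.\tag{7}$$
Failed estimates add $O(1)$ to the expected regret.

**Part (b).** Take $\bar\eta=5(d^{1/4}+\sqrt{\log T})R^*/T$. If $\bar\eta\ge4$, the claim is trivial. Otherwise refine as above and commit to the best arm for $\vartheta$. Lemma B.1 allows $\bar w^2=128R^*/\sqrt T$. Since $R^*\ge\sqrt{dT}/12$, the sum of (7) and $T\bar\eta$ is at most $C(d^{1/4}+\sqrt{\log T})(\log\log T)R^*$.

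**Part (a).** Take $\bar\eta=d^2(\log T)^2/\sqrt T$. If $\bar\eta\ge4$, then $\log T=O(\log d)$ and Theorem 5.3 suffices. Otherwise refine with $\bar w^2=d$, at a cost $O(\sqrt{dT})$ by (7).

Let $(\vartheta,\eta)$ be the resulting pair, and put $n_0=\sqrt T/\eta$. Run Algorithm 1 with $\varepsilon=1$ on a policy whose worst-case regret is at most $R^*+1$. Let the initial list contain $\lceil n_0\lambda_x\rceil$ copies of each arm $x$. This list costs $O(\sqrt T)$ and gives $B_0\succeq n_0H/d$.

If $\sum_{s\le t}\kappa_{x_s}$ ever exceeds $4T$, stop the simulation and commit to the best arm for $\vartheta$. Until then, $\operatorname{tr}(B_0^{-1}V_t)\le4d\eta\sqrt T$. So (5) bounds the number of refills by $O(d\log(d\log T))$.

If the simulation stops, (6) shows that the simulated gaps already sum to at least $T\eta$, while committing costs at most $T\eta/2$. The total regret is therefore at most $3(R^*+1)+O(\sqrt{dT})=O(R^*)$. ∎

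## C Proofs of Technical Lemmas

### C.1 Proof of Lemma A.1

(i) Write $e=\operatorname{rej}(f)$, and let $g(z)$ be the most common vote at $z$. Fix $z$, draw $h,h'$ independently, and consider the array $f(z+\lambda h+\mu h')$ indexed by $\lambda,\mu\in\mathbb F_p$.

Each row with $\lambda\ne0$ and each column with $\mu\ne0$ is a uniformly random instance of (1). So all of them sum to zero with probability at least $1-2pe$. In that case the votes of $h$ and $h'$ agree, because both equal the sum of the entries with $\lambda,\mu\ne0$. Hence a random vote equals $g(z)$ with probability at least $1-2pe\ge3/4$.

Now fix $z,h$ and draw $u,u'$ independently. With probability at least $1-2p^2e-pe>0$, both of the following hold:

- For every $\lambda$, the vote of $u+\lambda u'$ at $z+\lambda h$ equals $g(z+\lambda h)$.
- For every $\mu\ne0$, the function $f$ satisfies (1) at the pair $(z+\mu u,\,h+\mu u')$.

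For such $u,u'$,
$$\sum_\lambda g(z+\lambda h)=-\sum_{\mu\ne0}\sum_\lambda f\big(z+\mu u+\lambda(h+\mu u')\big)=0.$$
Thus $g\in\mathcal C$.

(ii) Each point read by a random check or a random vote is uniform, so the first two claims follow by a union bound. If $f$ is a codeword with $f(z)\ne g(z)$, then no vote at $z$ equals $g(z)$. This forces $p\xi\ge1$.

(iii) The code is translation invariant, so every translate $I+u$ is an information set. The variable $\langle x,\Phi(f)-\mathbb E\Phi(f)\rangle$ is the average over $u$ of
$$X_u=\frac{N}{n\sqrt{2N}}\sum_{z\in I+u}\big(x_{z,f(z)}-\mathbb Ex_{z,f(z)}\big).$$
Each $X_u$ is a sum of independent terms, and Hoeffding's lemma gives
$$\log\mathbb Ee^{X_u}\le\frac N{4n^2}\sum_{z\in I+u}\|x_{z,\cdot}\|^2.$$
By Hölder's inequality, the logarithmic moment generating function of the average is at most the average of these bounds, which is $\|x\|^2/(4n)$. ∎

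### C.2 Proof of Lemma A.2

For each $s$, choose $A_s\subset G$ such that $\psi_\rho(s)=\mathbb P(F(f,s)\in A_s)-|A_s|/|G|$. Define
$$Z(f)=\frac1{|G|}\sum_{s\in G}\Big(\mathbf 1\{F(f,s)\in A_s\}-\frac{|A_s|}{|G|}\Big).$$
The average of $\psi_\rho$ equals $\mathbb E[\rho Z]$ for uniform $f$.

Expand $\mathbb EZ^{2J}$ using $2J$ independent uniform elements of $G$. Suppose that one of them reads a table entry that none of the others reads. Its output is then uniform given the other outputs, so the term has mean zero. Every other term is at most one in absolute value.

For a nonzero term, in each of the $\ell$ rows at least $J$ of the $2J$ indices must repeat an earlier index. In one row, this has probability at most
$$\binom{2J}J\Big(\frac{2J}W\Big)^J\le\Big(\frac{8J}W\Big)^J\le4^{-J}.$$
The rows are independent, so $\|Z\|_{2J}\le2^{-\ell}$. Hölder's inequality, with interpolation between $\|\rho\|_1=1$ and $\|\rho\|_2$, gives
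$$\mathbb E[\rho Z]\le\|\rho\|_{2J/(2J-1)}\|Z\|_{2J}\le\|\rho\|_2^{1/J}2^{-\ell}.\qquad∎$$

### C.3 Proof of Lemma A.3

Let $V=\sum_ix_ix_i^\top$. Under the prior $\mathcal N(0,\sigma^2I)$, the posterior is Gaussian with precision $\sigma^{-2}I+V$ and some mean $\mu$. By Bayes' rule, $L(v)/Q$ is the ratio of the posterior density to the prior density. Therefore
$$\frac{L(v)^2}{Q^2}=\det(I+\sigma^2V)\exp\Big(\frac{\|v\|^2}{\sigma^2}-\|v-\mu\|^2_{\sigma^{-2}I+V}\Big)\le e^{\sigma^2\operatorname{tr}V}\exp\Big(\frac{2\langle v,\mu\rangle-\|\mu\|^2}{\sigma^2}\Big).$$
At $v=u$, the last factor has mean at most one by assumption. ∎

### C.4 Proof of Lemma B.1

**First claim.** Fix a policy. Let $V$ be the sum of $\mathbb E_0\sum_tx_tx_t^\top$, computed under the parameter $0$, and $T$ times the Kiefer–Wolfowitz matrix of $\mathcal X$. Let $x_0$ maximize $\|x\|_{V^{-1}}$ over $\mathcal X$. Then
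$$\frac d{2T}\le\|x_0\|_{V^{-1}}^2\le\frac dT.$$
Put $\theta=V^{-1}x_0/(2\|x_0\|_{V^{-1}})$. This parameter lies in $\Theta$, its best mean reward is at least $\sqrt{d/(8T)}$, and $\|\theta\|_V^2=1/4$.

Under the parameter $0$, the event $\sum_t\langle x_t,\theta\rangle^2\le1$ has probability at least $3/4$. The Kullback–Leibler divergence between the two runs is at most $1/8$. By Pinsker's inequality, the event has probability at least $1/2$ under $\theta$. On this event, the gaps sum to at least $\sqrt{dT/8}-\sqrt T$. This gives $R^*\ge\sqrt{dT}/12$ for $d\ge32$.

**Second claim.** Write $w=w(\vartheta,\eta)$. By the first claim, we may assume $w\ge8$. Set
$$\epsilon=\min\Big\{\frac{w^2}{64\sqrt T},\frac\eta2\Big\},\qquad\sigma=\frac{8\epsilon}w,\qquad\bar\theta=\frac\epsilon\eta\,\vartheta.$$
Then $\sigma\le\epsilon\le1$ and $\sigma^2\sqrt T\le\epsilon$. Also $\bar\theta\in\Theta/2$ and $\Delta_x(\bar\theta)=\epsilon(\kappa_x-1)$. Let $\mu$ be the best mean reward under $\bar\theta$, and draw $\theta=\bar\theta+\sigma H^{-1/2}g$.

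Let $Z=\max_x\langle x,H^{-1/2}g\rangle/\kappa_x$. By symmetry, $\mathbb EZ_+\ge w/2$. If $\sigma Z\ge\epsilon$, the best mean reward under $\theta$ is at least $\mu+\sigma Z$. It is always at least the mean reward of the best arm for $\bar\theta$, which differs from $\mu$ by at most $\sigma$ in expected absolute value. Consequently,
$$\mathbb E\max_x\langle x,\theta\rangle\ge\mu+\mathbb E(\sigma Z-\epsilon)_+-\sigma\ge\mu+2\epsilon .$$

Now fix a policy. Let $S=\mathbb E\sum_t\kappa_{x_t}$, and let $\hat g_t$ be the posterior mean of $g$ before round $t$. The posterior covariance is
$$\Big(I+\sigma^2\sum_{s<t}H^{-1/2}x_sx_s^\top H^{-1/2}\Big)^{-1},$$
whose expected trace is at least $d-\sigma^2S$. Hence $\mathbb E\|\hat g_t\|^2\le\sigma^2S$. By the Cauchy–Schwarz inequality,
$$\mathbb E\sum_t\big(\langle x_t,\theta\rangle-\mu\big)\le\sigma\,\mathbb E\sum_t\sqrt{\kappa_{x_t}}\,\|\hat g_t\|-\epsilon S+\epsilon T\le(\sigma^2\sqrt T-\epsilon)S+\epsilon T\le\epsilon T.$$
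So the Bayesian regret is at least $\epsilon T$.

It remains to remove the parameters outside $\Theta$. Since $\kappa_x\le2/\epsilon$,
$$|\langle x,\theta\rangle|\le\tfrac12+\sqrt2\,T^{-1/4}\|g\|.$$
Thus $\theta\notin\Theta$ requires $\|g\|^2>\sqrt T/8$. As $\sqrt T\ge d^2$, this has probability $e^{-\Omega(\sqrt T)}$, and it contributes at most $1$ to the Bayesian regret.

Hence $\epsilon T\le R^*+1\le2R^*$. Since $\eta T/2>2R^*$, we must have $\epsilon=w^2/(64\sqrt T)$, and so $w^2\le128R^*/\sqrt T$. ∎
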